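\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\e}{\epsilon}
\def\P{{\mathrm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Sparse Linear Representation in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately, and how quickly, every signal in $\Real^n$ can be approximated by $k$ vectors from a dictionary of size $M$. When $k/n$ is bounded away from one, $M/k\to\infty$, and $\log\log M=o(n)$, a structured dictionary is shown to meet the volume lower bound on the worst-case distortion within any factor $1+\e$. A deterministic encoder finds the representation in $O_\e(n)$ real operations, a number that does not grow with $M$. This improves the theorem of Jeong and Kim in three ways: the distortion exponent $2k/n$ becomes the optimal $2k/(n-k)$ with the sharp constant, the dictionary need not be exponentially large, and it is never searched. A complementary existence result treats $k/n\to1$.
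\end{abstract}

\section{Introduction and Main Results}

Consider a fixed dictionary of $M$ vectors in $\Real^n$, from which $k$ vectors are to be combined to approximate an arbitrary signal. A larger dictionary permits a smaller error, but it also appears to demand a longer search. Jeong and Kim~\cite{JK} proved that if $\liminf (\log M)/n>0$, then some dictionary represents every unit vector with squared error at most
\begin{equation}\label{eq:JK}
(1+o(1))\,M^{-2k/n},
\end{equation}
which is optimal for bounded $k$. Their greedy encoder scans the dictionary $k$ times and so takes order $knM$ operations.

This leaves three questions:
\begin{enumerate}
\item What is the best worst-case error when $k$ grows with $n$?
\item Can it be attained by dictionaries of subexponential size?
\item Can a representation of that quality be found without searching the dictionary?
\end{enumerate}

To be precise, for $\Cc\subset\Real^n$ let $d_k(y,\Cc)$ be the least squared distance from $y$ to a linear combination of at most $k$ elements of $\Cc$. The worst-case distortion is
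\[
d_k^*(\Cc)=\sup_{\|y\|\le1}d_k(y,\Cc).
\]
We compare it with
\[
D(n,k,M)=\frac{n-k}{n}\Big(\frac kn\Big)^{k/(n-k)}\binom Mk^{-2/(n-k)} .
\]
Logarithms are natural. An \emph{operation} is one real arithmetic operation, comparison, rounding, exponential, or logarithm. An encoder identifies dictionary vectors by lists of integers and does not write out their coordinates.

Our main result answers the three questions with one construction.

\begin{theorem}\label{thm:main}
For every $\e\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C$, $1\le k\le(1-\e)n$, and $M\ge Ck$, then some dictionary $\Cc\subset\Real^n$ of size at most $M$ satisfies
\begin{equation}\label{eq:main}
d_k^*(\Cc)\le(1+\e)\,(\log M)^{2/(n-k)}\,D(n,k,M).
\end{equation}
The dictionary is generated from finite tables that depend only on $\e$. Given $n,k,M$ and any $y$ with $\|y\|\le1$, a deterministic encoder finds a $k$-term representation meeting this bound in at most $Cn$ operations.
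\end{theorem}
\medskip

The factor $(\log M)^{2/(n-k)}$ tends to one whenever $\log\log M=o(n)$. The encoder rounds only numbers of magnitude at most $(nM)^C$, so it takes $O_\e(n\log(nM))$ operations if rounding must be done by comparisons.

For $M=e^{Rn}$, the ratio of \eqref{eq:JK} to \eqref{eq:main} diverges as soon as $k/\sqrt n\to\infty$. At $k=n/2$, for example, the guarantee $1/M$ is replaced by $(1+\e+o(1))(n/(4eM))^2$.

Theorem~\ref{thm:main} also recovers \eqref{eq:JK} with one dictionary for all $k$. Take the standard basis together with a dictionary of size $\lfloor M/n\rfloor$ for each $k\le2n/3$, and let $\e\to0$ slowly. With $R_n=(\log M)/n$ bounded below, these $k$ satisfy
\[
\log d_k^*+\frac{2k\log M}{n}\le\frac{2\{-k^2R_n+2k\log n+\log(nR_n)\}}{n-k}+o(1)\le o(1).
\]
For $2n/3<k<n$, monotonicity gives $d_k^*\le M^{-4+o(1)}$, and for $k\ge n$ the distortion is zero.

Theorem~\ref{thm:main} is proved in Sections II and III. As in~\cite{JK}, the error is reduced successively, but refinement does not add vectors to the support. Instead, a coarse step selects a subspace in each short block of coordinates. The vectors spanning it are then perturbed, and the perturbations act as digits of the remaining error. Since the real coefficients absorb $k$ dimensions, the digits have only $n-k$ dimensions to describe.

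The next result covers $k/n\to1$, though without a fast encoder.

\begin{theorem}\label{thm:gauss}
Let $n$ be sufficiently large, let $M\ge n^{10}$, and let $\Cc$ consist of $M$ independent standard Gaussian vectors. With probability at least $1-e^{-n}$,
\[
d_k^*(\Cc)\le(3n^3\log M)^{2/(n-k)}D(n,k,M)\qquad\text{for all } n/2\le k<n.
\]
\end{theorem}
\medskip

Both theorems are to be read against a known converse. The expression $D$ comes from the average-case bound of Fletcher \emph{et al.}~\cite{FRGR} (see also~\cite{AT,JK}), and the worst-case covering argument appears in~\cite{MM}.

\begin{theorem}[cf.~\cite{FRGR,AT,MM}]\label{thm:lower}
If $1\le k<n$, $k\le M$, and $|\Cc|\le M$, then $d_k^*(\Cc)\ge D(n,k,M)$.
\end{theorem}
\medskip

Consequently, as $n\to\infty$,
\begin{equation}\label{eq:exact}
\inf_{|\Cc|\le M}d_k^*(\Cc)=(1+o(1))\,D(n,k,M)
\end{equation}
in each of the following cases:
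\begin{enumerate}
\item[(a)] $\limsup k/n<1$, $M/k\to\infty$, and $\log\log M=o(n)$;
\item[(b)] $M\ge n^{10}$ and $(n-k)/\log(n\log M)\to\infty$.
\end{enumerate}
Some condition on $n-k$ is necessary, because \eqref{eq:exact} fails for $k=n-1$ (Section V).

Two limitations of Theorem~\ref{thm:main} should be noted. Its tables are obtained by random selection and $C$ is enormous, so the result concerns asymptotic complexity. Also, many of the dictionary vectors are nearly parallel, so the dictionary is suited to representation and not to recovery of a true sparse vector.

Ak\c{c}akaya and Tarokh~\cite{AT} raised the problem of building frames that achieve the optimal tradeoff and also admit fast encoding. Mulayoff and Michaeli~\cite{MM} bounded the dictionary size needed for a given worst-case error, using block-diagonal dictionaries with one vector chosen per block. Their upper bound has the right exponent when $k$ divides $n$ and $k\le n/3$, and then exceeds their lower bound by a factor of order $(n/k)^2\log(n/k)$. The recent preprint~\cite[App.~D]{Planks}, on covering by spanned flats, attains in fixed dimension what in our notation is the order $M^{-2k/(n-k)}$. It uses nearly degenerate clusters of points, one group of points per digit, and separate groups for each of $n-k+1$ charts. Sparse regression codes~\cite{VST,VT} and the related scheme of~\cite{NW} approach the Gaussian rate distortion function, in some cases in polynomial time. Their coefficients are fixed in advance, and their guarantees are probabilistic.

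In comparison, the contribution here is the sharp constant in the worst case, together with an encoder whose cost is independent of $M$. At linear sparsity, choosing one vector from each of $k$ sections cannot give this constant. Such a scheme has at most $(M/k)^k$ supports, in place of about $(eM/k)^k$, and the proof of Theorem~\ref{thm:lower} applies with that smaller count.

Several ingredients are borrowed. Covering by random translates goes back to Rogers~\cite{Rogers57}, and direct sums are used as in~\cite{MM}. Identity \eqref{eq:lift} is a form of the degeneration in~\cite{Planks}; extra coordinates that force equal coefficients also occur in~\cite{HIM}. The enlargement of a fixed configuration by Vandermonde columns parallels constructions of covering codes~\cite{Davydov}. Theorem~\ref{thm:gauss} uses a truncated second moment, in the spirit of~\cite{VT}.

Section II builds a code for one block, and Section III assembles the blocks. Section IV proves Theorem~\ref{thm:gauss}, and Section V gives the short proof of Theorem~\ref{thm:lower}.

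\section{Successive Representation of a Block}

Let $\Ball^j$ be the unit ball of $\Real^j$ and $\omega_j$ its volume, with $\omega_0=1$. Define
\[
\psi(s,t)=\frac s2\log\frac{s+t}s+\frac t2\log\frac{s+t}t ,
\]
which is homogeneous of degree one and increasing in each argument. With $r=n-k$,
\begin{equation}\label{eq:D}
-\frac r2\log D(n,k,M)=\log\binom Mk+\psi(k,r).
\end{equation}
For an absolute constant $c_0>0$,
\begin{equation}\label{eq:vol}
c_0(s+t)^{-1/2}e^{\psi(s,t)}\le\frac{\omega_s\omega_t}{\omega_{s+t}}\le e^{\psi(s,t)}.
\end{equation}
The left inequality is Stirling's formula. The right one holds because $\Ball^{s+t}$ contains $\sqrt{s/(s+t)}\,\Ball^s\times\sqrt{t/(s+t)}\,\Ball^t$.

In this section and the next, $A\ge1$ is fixed and $m$ is a large integer. Constants in $O(\cdot)$ depend only on $A$, while those in $O_m(\cdot)$ may also depend on $m$. A block has dimension $b=s+t$, where
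\[
t=m^2,\qquad s=cm,\qquad c\in\Int,\quad 0\le c\le Am .
\]
We identify $\Real^t$ with the span of the last $t$ coordinate vectors of $\Real^b$, and put $\Qc=[-\frac12,\frac12]^t$.

Call $x>0$ \emph{tame} if $|\log x|\le m^{O(1)}$, and call a matrix tame if its singular values are. For a family, the bound is meant uniformly. A set of tame diameter in dimension $m^{O(1)}$ has nets of any tame mesh with tame cardinality. The union bound gives the following selection principle:
\begin{enumerate}
\item[(R)] If each of a tame number of events has probability at least $\pi$, then some set of at most $m^{O(1)}/\pi$ sample points meets all of them.
\end{enumerate}

We begin with the coarse step. It uses \emph{base vectors} $\phi_{j,i}\in\Real^b$, where $1\le j\le c$ is the class and $1\le i\le K$. A \emph{support} $S=(S_1,\dots,S_c)$ picks an $m$-element set $S_j$ from each class, so there are $N=\binom Km^c$ supports. Let $\Phi_S$ be the corresponding $b\times s$ matrix and $V_S$ its range. Let $P_S:\Real^t\to V_S^\perp$ be the restriction of the orthogonal projection, and let $J_S=|\det P_S|$.

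\begin{lemma}[Coarse covering]\label{lem:coarse}
There are tame numbers $K\ge m^2$ and $w$, base vectors with all $\Phi_S$ and $P_S$ tame, and a set $G_*\subset\Real^b$ with
\[
|G_*|\le m^{O(1)}\frac{\omega_b}{\omega_sNw},
\]
such that every $y\in\Ball^b$ can be written as
\[
y=g_*+\Phi_Sx+z,\qquad g_*\in G_*,\quad z\in\ell_S\Qc,
\]
with all $|x_{j,i}|$ tame. Here $\ell_S$ is an integer power of $1+1/t$ with $w\le\ell_S^tJ_S\le e^2w$.
\end{lemma}

\begin{IEEEproof}
Once $w$ is chosen, put $\lambda_S=(w/J_S)^{1/t}$, and let $\ell_S$ be the least power of $1+1/t$ that is at least $(1+1/t)\lambda_S$.

If $c=0$, then $N=J_S=1$. Take $w=t^{-2t}$, and let $G_*$ consist of the points of $t^{-2}\Int^t$ whose cubic cells meet $\Ball^t$. There are at most $(1+t^{-3/2})^t\omega_t/w$ of them, as required.

Let $c\ge1$, and draw independent standard Gaussian base vectors. Put $\rho=1/t$ and
\[
F(y)=\frac1N\sum_S\operatorname{vol}_s\big(V_S\cap(y+\rho\Ball^b)\big).
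\]
The expectation of Lebesgue measure on $V_S$ is rotation invariant and gives mass $\omega_sR^s$ to $R\Ball^b$. Its density at $u$ is therefore $\frac{s\omega_s}{b\omega_b}\|u\|^{-t}$. Since $(1+\rho)^t\le e$,
\[
EF(y)\ge\theta:=\frac{\omega_s\rho^b}{eb}\qquad(y\in\Ball^b).
\]
Changing one of the $cK$ base vectors changes $F(y)$ by at most $(m/K)\omega_s\rho^s$. The bounded differences inequality gives
\[
\P\{F(y)<\theta/2\}\le\exp\Big(-\frac{K\rho^{2t}}{2e^2b^2cm^2}\Big).
\]
Thus, for a tame $K$, with probability at least $3/4$ we have $F\ge\theta/2$ on a fixed $(\rho/b)$-net of $\Ball^b$.

Next consider all matrices formed by $b$ distinct vectors from among the base vectors and $e_{s+1},\dots,e_b$. Their number is tame. A Gaussian vector lies within $\zeta$ of a given proper subspace with probability at most $\zeta$, and has norm above $1/\zeta$ with probability at most $b\zeta^2$. Write each determinant as a product of successive distances, with the coordinate vectors first. A union bound then gives a tame $\kappa$ such that, with probability at least $3/4$, all these matrices have singular values in $[1/\kappa,\kappa]$. Fix base vectors with both properties. Then $\Phi_S$ is tame, and $\|z\|/\kappa\le\|P_Sz\|\le\|z\|$.

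We now separate the subspaces. If $S'\ne S$, a base vector in $S$ but not in $S'$ has norm at most $\kappa$ and distance at least $1/\kappa$ from $V_{S'}$. Hence the points of $V_S$ within $\xi$ of $V_{S'}$ lie in a slab of width $2\kappa^2\xi$. Delete these points for every $S'\ne S$, and call the rest $V_S^\circ$. From any ball of radius $\rho$ this removes $s$-volume at most $2N\kappa^2\xi\omega_{s-1}\rho^{s-1}$. Choose a tame $\xi\le\rho/b$ making this at most $\theta/4$. If $\Phi_Sx\in V_S^\circ$, then every $|x_{j,i}|\ge\xi/\kappa$, as one sees by forming $S'$ with $\phi_{j,i}$ replaced by an unused vector of its class.

Choose a tame $w$ so that each cube $\lambda_S\Qc$ has diameter less than $\xi$. The sets $T_S=V_S^\circ+\lambda_S\Qc$ are then disjoint. Adding $\lambda_S\Qc$ to a subset of $V_S$ multiplies its volume by $\lambda_S^tJ_S=w$. For any $y\in\Ball^b$, comparison with the nearest net point shows that $\bigcup T_S$ has volume at least $Nw\theta/4$ inside $y+(1+2/b)\rho\Ball^b$. So, for $g$ uniform in $(1+2/b)\rho\Ball^b$,
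\[
\P\Big\{y-g\in\bigcup_ST_S\Big\}\ge\frac{Nw\omega_s}{4e^3b\,\omega_b}.
\]
Apply (R) to a second net of $\Ball^b$, of tame mesh $\zeta$, to obtain $G_*$. A general $y$ differs from its net point by $\Phi_Sx'+z'$ with $z'\in\Real^t$ and $\|x'\|,\|z'\|\le\kappa\zeta$. Take $\kappa\zeta\le\xi/(2\kappa)$ and $\kappa\zeta\le\min_S\lambda_S/(2t)$. The resulting decomposition of $y$ has $z\in\ell_S\Qc$ and $\xi/(2\kappa)\le|x_{j,i}|\le\kappa\|y-g_*\|\le2\kappa$.
\end{IEEEproof}

The digits will generate lattices whose shapes depend on the coefficients $x$, and hence on the signal. The next lemma supplies fixed translations that pass from any one shape to any other at little cost. Let $\Oc$ be the ball of volume one centered at the origin of $\Real^t$. Both $\Qc$ and $\Oc$ contain $\frac12\Ball^t$ and lie in $\frac m2\Ball^t$.

\begin{lemma}[Uniform lattice covering]\label{lem:lattice}
Let $\kappa\ge1$ be tame and let $\Gamma=2m\kappa^2$. There are a tame $\Theta$ and sets $G(a)\subset\Real^t$, $a=1,2,\dots$, with $|G(a)|\le m^{O(1)}e^a$, for which the following holds. Let $\Kc\in\{\Qc,\Oc\}$, let $X,Y$ be $t\times t$ matrices with singular values in $[1/\kappa,\kappa]$, and suppose $e^a\ge\Gamma^t|\det X|/|\det Y|$. Then every $z\in\Real^t$ can be written as
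\[
z=X\nu+g+\Gamma^{-1}Yu,\qquad g\in G(a),\quad u\in\Kc,
\]
where $\nu$ is the integer vector nearest to $X^{-1}(z-g)$, and $\|\nu-X^{-1}z\|_\infty\le\Theta$.
\end{lemma}

\begin{IEEEproof}
For $u\in\Kc$ we have $\|X^{-1}\Gamma^{-1}Yu\|\le1/4$. Thus the translates of $\Gamma^{-1}Y\Kc$ by $X\Int^t$ are disjoint, and in any decomposition of the stated form $\nu$ is found by rounding.

Draw $g$ uniformly from the ball of radius $R=2t\kappa m$. The cells of $X\Int^t$ have diameter at most $R/(2t)$, so those contained in this ball fill at least half of it. The periodic set
\[
z-X\Int^t-\big(1-\tfrac1{2t}\big)\Gamma^{-1}Y\Kc
\]
occupies a fraction at least $e^{-a}/2$ of every cell. It therefore contains $g$ with probability at least $e^{-a}/4$.

By periodicity we may assume $\|z\|\le\kappa m$. Apply (R) to both choices of $\Kc$ and to a net of the admissible triples $(X,Y,z)$. The vectors $\nu$ that occur have norm at most $\kappa(\kappa m+R)+1$. With $\nu$ and $g$ held fixed, $u=\Gamma Y^{-1}(z-g-X\nu)$ is thus Lipschitz in the triple, with a tame constant. For a tame mesh, $u$ moves by at most $1/(4t)$ on leaving the net, and so stays in $\Kc$. Finally, take $\Theta=\kappa R+1$.
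\end{IEEEproof}

We can now describe the block code. A \emph{$\mu$-bit vector} is an element of $\Int^t$ with entries in $[-2^{\mu-1},2^{\mu-1})$. In two's complement notation it is a fixed linear function of $t\mu$ bits.

\begin{lemma}[Block code]\label{lem:block}
There is $C_1=O_m(1)$ such that the following holds. Suppose $L\ge C_1$, $0<\eta<1$, and either $c=0$ or $\eta L^{c/m}\le1/C_1$. Then there are sets $\Ac,G\subset\Real^b$ and $\Lambda\subset\Real$, and an integer $\mu\ge0$, with $|\Ac|\le sL$, $|G|=O_m(1)$, $|\Lambda|\le m^{O(1)}$, and
\begin{equation}\label{eq:cost}
\log|G|+t\mu\log2\le t\log\frac1\eta-s\log(eL)-\psi(s,t)+O(m\log m).
\end{equation}
Every $y\in\Ball^b$ is within $\eta$ of some $g+\ell\nu+\hat y$, where $g\in G$, $\ell\in\Lambda$, $\nu$ is a $\mu$-bit vector, and $\hat y$ is a linear combination of $s$ elements of $\Ac$. These can be found in $O_m(1)$ operations.
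\end{lemma}

\begin{IEEEproof}
Suppose first that $\eta L^{c/m}\le1/C_1$. Use Lemma~\ref{lem:coarse} to write $y=g_*+\Phi_Sx+z_0$. Define the $t\times m$ matrices
\[
U_i=(1,i,\dots,i^{m-1})^{\mathsf T}\otimes I_m\qquad(1\le i\le K).
\]
For a number $\gamma\in[1,2)$ specified below, define the $t\times t$ matrices
\[
W_0=\ell_SI,\qquad W_j=[\,x_{j,i}U_i\,]_{i\in S_j}\quad(1\le j\le c),\qquad W_{c+1}=\gamma\omega_t^{1/t}(P_S^{\mathsf T}P_S)^{-1/2}.
\]
A Vandermonde matrix on $m$ distinct nodes from $\{1,\dots,K\}$ has tame entries and a nonzero integer determinant, so it is tame. Hence all the $W_j$ are tame, uniformly in $y$ and $\gamma$. Apply Lemma~\ref{lem:lattice} with a $\kappa$ that serves them all. Neither $\Gamma$ nor $\Theta$ depends on $L$ or $\eta$.

Set
\[
\eta'=\frac{\eta}{1+1/t},\qquad p_0=\frac{2^\mu}{1+1/t},\qquad p_1=\dots=p_c=p=\frac{(mL/K)^{1/m}}{1+1/t},
\]
and define scales by $\eta_0=1$ and $\eta_{j+1}=\eta_j/(\Gamma p_j)$. Choose the integer $\mu$ so that $\gamma:=\eta'/\eta_{c+1}\in[1,2)$. Then $p_0\ge\Gamma^{-c-1}L^{-c/m}/\eta$. So a large $C_1$ makes $p_0$ and $p$ as large as we wish in terms of $m$.

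Let $\Ac$ consist of the vectors
\[
\phi_{j,i}+(\eta_j/p)U_i\nu,\qquad\nu\in\Int^m,\quad\|\nu\|_\infty\le p/2+\Theta .
\]
There are at most $cK(p+2\Theta+1)^m\le cK(mL/K)=sL$ of them.

The encoder now refines $z_0\in\eta_0W_0\Qc$ successively. Given $z_j\in\eta_jW_j\Qc$ with $0\le j\le c$, it applies Lemma~\ref{lem:lattice} to $p_jz_j/\eta_j$ with $X=W_j$, $Y=W_{j+1}$, and
\[
a_j=\Big\lceil\log\frac{\Gamma^t|\det W_j|}{|\det W_{j+1}|}\Big\rceil .
\]
It uses $\Kc=\Qc$ for $j<c$ and $\Kc=\Oc$ for $j=c$. The result is
\[
z_j=(\eta_j/p_j)(W_j\nu_j+g_j)+z_{j+1},
\]
with $g_j\in G(a_j)$, $z_{j+1}\in\eta_{j+1}W_{j+1}\Kc$, and $\|\nu_j\|_\infty\le p_j/2+\Theta$. In particular $\nu_0$ is a $\mu$-bit vector, and $\|P_Sz_{c+1}\|\le\eta'$.

For $j\ge1$, split $\nu_j$ into pieces $\nu_{j,i}\in\Int^m$, $i\in S_j$. Let $\tilde\Phi$ have the columns $\phi_{j,i}+(\eta_j/p)U_i\nu_{j,i}$, which belong to $\Ac$. Summing over the stages gives
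\[
y=g+(\ell_S/p_0)\nu_0+\tilde\Phi x+z_{c+1},\qquad g=g_*+\sum_{j=0}^c(\eta_j/p_j)g_j .
\]
Write $z_{c+1}=P_Sz_{c+1}+\Phi_Sx'$, where $\|x'\|=O_m(\eta')$, and put $\hat y=\tilde\Phi(x+x')$. Since $\|\tilde\Phi-\Phi_S\|=O_m(1/p_0)$, the error is at most $\eta'(1+O_m(1/p_0))\le\eta$. Each stage searches a set of size $O_m(1)$, which gives the operation count.

It remains to count. The $\ell_S$ are tame powers of $1+1/t$, so $\Lambda=\{\ell_S/p_0\}$ has $m^{O(1)}$ elements. Each $a_j$ lies between $1$ and $m^{O(1)}$. The determinants telescope, and $|\det W_{c+1}|=\gamma^t\omega_t/J_S$, so
\[
\sum_{j=0}^ca_j\le c+3+\log\frac w{\omega_t}+t\log\frac1{\eta'}-t\log p_0-ct\log p .
\]
Let $G$ contain every sum $g$ arising from a sequence $(a_j)$ with these bounds. There are $e^{O(m\log m)}$ such sequences. Thus $|G|=O_m(1)$ and
\[
\log|G|+t\mu\log2\le t\log\frac1\eta+\log\frac{\omega_b}{\omega_s\omega_t}-\log N-ct\log p+O(m\log m).
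\]
Because $K\ge m^2$, we have $\log N\ge s\log(eK/m)-O(m\log m)$. Also $ct\log p\ge s\log(mL/K)-c$. Together with \eqref{eq:vol}, these give \eqref{eq:cost}.

The remaining case is $c=0$ and $1/C_1<\eta<1$. By Rogers's theorem~\cite{Rogers63} (see also~\cite{VG}), for $t\ge9$ the ball $\Ball^t$ is covered by $O(t^{5/2})\eta^{-t}$ balls of radius $\eta$. Take their centers as $G$, with $\mu=0$.
\end{IEEEproof}

\section{Representation in Linear Time}

The terms $g+\ell\nu$ of Lemma~\ref{lem:block} are not yet dictionary vectors. We deliver them through $q$ further vectors, shared among many blocks, whose coefficients must also absorb $q$ dimensions.

Let $f_1,\dots,f_{q-1}$ be the standard basis of $\Real^{q-1}$ and let $f_q=-\sum_{i<q}f_i$. For $v\in\Real^{q-1}$, put $v_q=0$. For any vectors $h_i$ and any $\tau$ and $T>0$,
\begin{equation}\label{eq:lift}
\sum_{i=1}^q\Big(\tau+\frac{v_i}T\Big)(Tf_i,\,h_i)=\Big(v,\ \tau\sum_{i=1}^qh_i+\frac1T\sum_{i=1}^qv_ih_i\Big).
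\end{equation}
Thus, for large $T$, these $q$ vectors reproduce $q-1$ coordinates exactly and also supply a multiple of $\sum h_i$. The multiplier $\tau$ will account for one more coordinate.

We first treat dimensions that are not too large in terms of $L$. Put $\delta=(\log m)/m$.

\begin{lemma}\label{lem:segment}
Let $r$ and $L$ be sufficiently large in terms of $A$ and $m$. Suppose $r\le3m\log L$ and $0\le k\le Ar/2$. Then some dictionary of at most $kL$ vectors in $\Real^{k+r}$ satisfies
\[
\frac r2\log d_k^*\le-k\log(eL)-\psi(k,r)+\log\log L+O(\delta r),
\]
and an encoder attains this bound in $O_m(r)$ operations.
\end{lemma}

\begin{IEEEproof}
The case $k=0$ is trivial. Otherwise put
\[
B=\lfloor r/t\rfloor,\qquad c=\max\{0,\lfloor k/(Bm)\rfloor-1\},\qquad s=cm,\qquad q=k-Bs .
\]
Then $c\le Am$ and $1\le q\le2Bm\le2r/m$. Define $\eta$ by
\begin{equation}\label{eq:eta}
r\log\frac1\eta=q\log L+B\big[s\log(eL)+\psi(s,t)\big]-\log\log L-C_0\delta r,
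\end{equation}
where $C_0$ will depend only on $A$. By homogeneity and the modulus of continuity of $x\log x$,
\[
B\psi(s,t)=\psi(k-q,Bt)=\psi(k,r)-O(\delta r).
\]
Also $q\log L+Bs\log(eL)=k\log(eL)-q$. It is therefore enough to achieve an error of norm $(1+O(1/m))\eta$.

We may assume $\eta<1$, and we note that $\log(1/\eta)=O(\log L)$. If $c\ge1$, then $k\ge B(c+1)m\ge r(c+\frac12)/m$ for large $r$, whence
\[
\log\frac1\eta-\frac cm\log L\ge\frac{\log L}{2m}-\frac{\log\log L}r-C_0 .
\]
So Lemma~\ref{lem:block} applies for large $L$.

Split a signal of norm at most one as $(v,y_0,y',y'')$, with parts of dimensions $q-1$, $1$, $Bb$, and $r-Bt$. The encoder takes four steps. By the \emph{cost} of a quantity we mean the logarithm of the stated bound on its number of possible values.

\begin{enumerate}
\item[(i)] \emph{Gain.} If $|y_0|<\eta/m$, put $\beta=0$ and $\tau=1$. Otherwise choose $\beta=\pm(1+1/m)^{-i}$ with $\tau=y_0/\beta\in[1,1+1/m)$. There are $O(m\log L)$ possible $\beta$, so its cost is $\log\log L+O(\log m)$.

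\item[(ii)] \emph{Large entries.} Obtain $u$ by rounding each entry of $y'/\tau$ toward zero to a multiple of $m/\sqrt r$. The integer vector $\sqrt r\,u/m$ has squared norm at most $r/t$, hence $\ell_1$ norm at most $B$. There are at most $\binom{2Bb+B}{B}\le(e(2b+1))^B$ such vectors, so $u$ costs $O(B\log m)$.

\item[(iii)] \emph{Blocks.} Split $y'/\tau-u$ into $y_1,\dots,y_B\in\Real^b$. Then $\sum\|y_j\|^2\le1$ and $\|y_j\|\le m\sqrt{b/r}=O(m/\sqrt B)$. Let $\sigma_j$ be the least positive multiple of $1/(m\sqrt B)$ that is at least $\|y_j\|$. It has $O(m^2)$ possible values, and $\sum\sigma_j^2\le(1+1/m)^2$. Lemma~\ref{lem:block} approximates $y_j$ within $\sigma_j\eta$ by $\sigma_j(g_j+\ell_j\nu_j+\hat y_j)$.

\item[(iv)] \emph{Remaining entries.} Round each of the fewer than $t$ entries of $y''/\tau$ to a multiple of $\eta/m^2$. This gives a vector $u''$ with error at most $\eta/m$, using $\log_2(m^2/\eta)+O(1)$ bits per entry.
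\end{enumerate}

Place each term in its own coordinates and set
\[
h=\beta+u+\sum_{j=1}^B\sigma_jg_j+\sum_{j=1}^B\sigma_j\ell_j\nu_j+u''.
\]
Then $(y_0,y',y'')$ is within $(1+O(1/m))\eta$ of $\tau h+\sum_j\tau\sigma_j\hat y_j$. We claim that there are sets $\Ec_1,\dots,\Ec_q$, independent of the signal and each of size at most $L$, such that $h\in\Ec_1+\dots+\Ec_q$.

List the summands of $h$ as \emph{items} in this order: $\beta$; then $u$; then the $\sigma_jg_j$; then the contributions of the individual bits of $\nu_1,\dots,\nu_B$ and $u''$. Each bit is assigned cost $\log2$. By \eqref{eq:cost} and \eqref{eq:eta}, the total cost $\Sigma$ satisfies
\begin{equation}\label{eq:sigma}
\Sigma\le q\log L-C_0\delta r+O(\delta r),
\end{equation}
with an implied constant independent of $C_0$.

The contribution of a bit of $\nu_j$ also depends on $\sigma_j\ell_j$, which costs $O(\log m)$. Define the \emph{weight} of a run of consecutive items as their total cost, plus one such charge for each block with a bit in the run. The sum of a run of weight at most $\log L$ takes at most $L$ values. Cut the list greedily into maximal runs of weight at most $\log L$. The cuts do not depend on the signal.

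Since $B\le3(\log L)/m$, the first two items together cost at most $\frac12\log L$ for large $m$ and $L$, and so lie in the first run. Each item $\sigma_jg_j$ costs $O_m(1)\le\frac12\log L$. Suppose there were more than $q$ runs. Each of the first $q$ runs then falls short of $\log L$ by less than the weight of the next item. If that item is a bit, the shortfall is $O(\log m)$. Otherwise it is $O_m(1)$.

There are only $O_m(1)$ runs of the latter kind. Indeed, each has weight at least $\frac12\log L$ and contains no bits, while the items other than bits cost $O_m(\log L)$ in total. Moreover, the first $q$ runs contain at most $B+q$ charges for the scalars $\sigma_j\ell_j$. Hence, for large $r$,
\[
q\log L\le\Sigma+O((B+q)\log m)+O_m(1)\le\Sigma+O(\delta r).
\]
This contradicts \eqref{eq:sigma} when $C_0$ is large enough. Let $\Ec_i$ be the set of possible sums of run $i$, with $\Ec_i=\{0\}$ for unused indices. The claim follows.

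The dictionary consists of a copy of $\Ac$ in each block and the vectors $(Tf_i,h_i)$ with $h_i\in\Ec_i$. Its size is at most $BsL+qL=kL$. Take $T$ so large that the last sum in \eqref{eq:lift} contributes at most $\eta/m$. A power $L^{O_m(1)}$ suffices, since there are $O_m(\log^2L)$ items, each of norm $O_m(1)$. By \eqref{eq:lift}, we obtain the required error with $Bs+q=k$ vectors.

Steps (i)--(iv) take $O_m(r)$ operations. The bits need not be handled one at a time. They belong to at most $r$ integers, and the cuts divide these into at most $r+q$ ranges of consecutive binary digits. Each range is located and extracted by a bounded number of operations. These ranges, with the indices of the other items and of the scalars, name the $q$ vectors. The total is $O_m(r)$ operations.
\end{IEEEproof}

We now prove Theorem~\ref{thm:main}. Put $r=n-k$, $L=M/k$, $A=4/\e$, and
\[
J=\max\big\{1,\big\lfloor r/\lceil m\log L\rceil\big\rfloor\big\}.
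\]
Divide $k$ and $r$ into $J$ nearly equal integers $k_j$ and $r_j$. For large $C$, every pair $(k_j,r_j)$ satisfies the hypotheses of Lemma~\ref{lem:segment}. Place the resulting dictionaries on disjoint sets of $k_j+r_j$ coordinates. Their union $\Cc$ has at most $kL=M$ elements. The encoder normalizes each nonzero part of the signal, represents it, and restores its scale. Squared errors add, so the distortion is at most the largest of the $J$ distortions.

If $J>1$, then $r_j\ge m\log L$. In that case $(\log\log L)/r_j\le1/m$ and
\[
\Big|\frac{k_j}{r_j}-\frac kr\Big|=O\Big(\frac1{m\log L}\Big).
\]
Replacing $k_j/r_j$ by $k/r$ in $(k_j/r_j)\log(eL)+\psi(k_j/r_j,1)$ thus changes its value by $O(\delta)$. For every $J$, we conclude that
\[
\log d_k^*(\Cc)\le-\frac2r\big[k\log(eL)+\psi(k,r)\big]+\frac2r\log\log M+O(\delta).
\]
Since $\binom Mk\le(eL)^k$, the first term is at most $\log D(n,k,M)$ by \eqref{eq:D}. Choosing $m$ large in terms of $\e$, and then $C$, gives \eqref{eq:main} and the operation count. The tables are the base vectors, the sets $G_*$ and $G(a)$, and the ball coverings. Finitely many ball coverings suffice, because rounding their radii down to powers of $1+1/t$ changes \eqref{eq:cost} by $O(1)$. This completes the proof.

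\section{Gaussian Dictionaries for Large Supports}

We turn to Theorem~\ref{thm:gauss}. Let $F_{j,l}(x)$ be the probability that a fixed unit vector in $\Real^{j+l}$ is within $x$ of a uniformly random $j$-dimensional subspace. Equivalently, it is the fraction of $\Ball^{j+l}$ occupied by the cone of points $(u,z)\in\Real^j\times\Real^l$ with $\|z\|\le x\|(u,z)\|$. This part of the ball lies in $\Ball^j\times x\Ball^l$, so \eqref{eq:vol} gives
\begin{equation}\label{eq:Fup}
F_{j,l}(x)\le e^{\psi(j,l)}x^l .
\end{equation}
Fix $n/2\le k<n$ and $r=n-k$. For $x\le1/n$, the cone contains all points with $1-2/n\le\|u\|\le1-1/n$ and $\|z\|\le(1-2/n)x$. Hence, for an absolute $c_1>0$,
\begin{equation}\label{eq:Flow}
F_{k,r}(x)\ge c_1n^{-1/2}e^{\psi(k,r)}x^r .
\end{equation}

Put $Z=n^3\log M$, and define $\eta$ by $\binom Mke^{\psi(k,r)}\eta^r=Z$. Then $\eta^2=Z^{2/r}D(n,k,M)$. For large $n$ we have $\eta\le1/n$ and $\log(1/\eta)=O(n\log M)$.

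Fix a unit vector $y$. For an index set $I$, let $\rho_I$ be the distance from $y$ to the span $V_I$ of the corresponding dictionary vectors. For $|S|=k$, let $E_S$ be the event that
\[
\rho_S\le\eta,\qquad\text{and}\qquad\rho_I\ge n^{-4|I|/r}\ \text{ for all }\emptyset\ne I\subsetneq S .
\]

Condition on $V_S$, with $\rho_S\le\eta$. The projection of $y$ onto $V_S$ has norm at least $(1-n^{-2})^{1/2}$, and each $V_I$ is uniformly distributed inside $V_S$. Write $i=|I|$, $j=k-i$, and $l=\min(i,j)$. Then $ij\ge lr/2$ and $e^{\psi(i,j)}\le(en)^{l/2}$. By \eqref{eq:Fup}, the condition on $I$ fails with probability at most $2(en)^{l/2}n^{-2l}$. There are at most $n^l$ sets of size $i$, so the total failure probability is at most $4\sum_{l\ge1}(e/n)^{l/2}\le1/2$. With \eqref{eq:Flow}, the mean $\mu=\sum_S\P(E_S)$ satisfies
\[
\tfrac12c_1n^{5/2}\log M\le\mu\le Z .
\]

Now let $I=S\cap S'$ have size $i$, where $1\le i<k$, and condition on the vectors in $S$. The other $k-i$ vectors of $S'$ project onto a uniformly random subspace of $V_I^\perp$. By \eqref{eq:Fup},
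\[
\P(E_{S'}\mid E_S)\le e^{\psi(k,r)}\eta^rn^{4i}.
\]
The fraction of sets $S'$ with this overlap size is at most $\binom ki(k/M)^i\le(n^2/M)^i$. Write $S\sim S'$ for distinct intersecting sets. Since $M\ge n^{10}$,
\[
\Delta:=\sum_{S\sim S'}\P(E_S\cap E_{S'})\le\frac{2\mu Zn^6}M=o(\mu),\qquad
\Delta_0:=\max_S\sum_{S'\sim S}\P(E_{S'})\le\frac{Zn^2}M=o(1).
\]
Disjoint families of events with no edge of $\sim$ between them are independent. For such a dependency graph, Suen's inequality~\cite[Theorem~2]{Janson} bounds the probability that no event occurs by $\exp(-\mu+\Delta e^{2\Delta_0})$. Here this is at most $e^{-\mu/2}$.

An $(\eta/n)$-net of the unit sphere has $\exp(O(n^2\log M))$ points. A union bound over the net and over $k$ shows that, with probability at least $1-e^{-n}$, every $k$ satisfies $d_k^*(\Cc)\le(1+1/n)^2\eta^2$. Since $1+1/n\le3^{1/r}$, Theorem~\ref{thm:gauss} follows.

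\section{Lower Bound on the Worst-Case Distortion}

We include the proof of Theorem~\ref{thm:lower} so that the constants can be compared directly. Let $\eta^2=d_k^*(\Cc)$ and $r=n-k$. Enlarging spans if necessary, we find at most $\binom Mk$ subspaces of dimension $k$ whose $\eta$-neighborhoods cover $\Ball^n$. Inside $\Ball^n$, each neighborhood lies in a rotated copy of $\Ball^k\times\eta\Ball^r$. By \eqref{eq:vol},
\[
1\le\binom Mk\frac{\omega_k\omega_r}{\omega_n}\eta^r\le\binom Mke^{\psi(k,r)}\eta^r .
\]
In view of \eqref{eq:D}, this says that $\eta^2\ge D(n,k,M)$.

For $k=n-1$, the neighborhoods are slabs of width $2\eta$. By the plank theorem~\cite{Bang}, slabs covering the unit ball have total width at least $2$. Therefore
\[
d_{n-1}^*(\Cc)\ge\binom M{n-1}^{-2}\ge n\,D(n,n-1,M).
\]
Thus \eqref{eq:exact} cannot hold for all $k<n$, and a power of $n$ is unavoidable in Theorem~\ref{thm:gauss}.

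\end{document}
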